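\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{innerthm}{Theorem}
\newenvironment{customthm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{cor}{Corollary}
\renewcommand{\thecor}{\Roman{cor}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bA}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rob}{\operatorname{rob}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\eps}{\epsilon}
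\newcommand{\LB}{\textup{LadderBoost}}

\title{Between Barely and Strongly Robust Learning:\\
A Classification of Accuracy--Robustness Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine every optimal trade-off between natural error and robust accuracy that can occur in robustly realizable binary classification. For any concept class and perturbation set on which learning beats guessing, the best expected robust accuracy at expected natural error $\eps$ is given by one member of an explicit chain of curves: $1$, $\frac12$, $2\sqrt\eps-2\eps$, $\sqrt{2\eps}-\eps,\dots$, with limit $\eps$ (the formulas are for $\eps\le\frac14$). An oracle-efficient algorithm boosts any learner that beats one curve at a \emph{single point} to the \emph{whole} of the next curve up. Every curve occurs for one-sided $\ell_\infty$ perturbations in the plane, and exactly three occur for norm balls. For arbitrary label spaces there is a continuum of trade-offs, but each is either at most $\eps$ or of order $\eps^{1-1/\ell}$ for an integer $\ell$.
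\end{abstract}

\noindent\textbf{Keywords:} Adversarial Robustness, Boosting, Accuracy--Robustness Trade-off

\section{Introduction}

Suppose that an adversary may replace a test instance $x\in\cX$ by any point of a set $\cU(x)\ni x$. A predictor $h$ is then judged by two numbers, its \emph{natural error} and its \emph{robust accuracy}:
\[
\err(h;D)=\Pr_{(x,y)\sim D}[h(x)\ne y],\qquad
\acc(h;D)=\Pr_{(x,y)\sim D}[\forall z\in\cU(x):h(z)=y].
\]

\citet{BMSZ} introduced \emph{barely robust} learners, which have small natural error $\eps$ but resist the adversary only on a small fraction $\beta$ of the data. They proved that such learners can be boosted to robust accuracy near $1$ if they resist the enlarged adversary $\cU^{-1}(\cU)$, which for norm balls has twice the radius. For $\cU$ itself they found an obstruction: a class on which $(\beta,\eps)=(\frac12,0)$ is attainable in expectation and strongly robust learning is impossible.

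Their example is a learning problem of intermediate difficulty. One can do better than guessing on it, and yet no amount of data solves it. We ask what else lies in this intermediate range:
\begin{center}
\emph{Which functions of the natural error can be the best attainable robust accuracy?}
\end{center}
Mixing two learners shows that such a function is concave. Since both the class and the adversary are arbitrary, one might expect few other restrictions. We show that for binary labels there are only \emph{countably many} possibilities, that they are totally ordered, and that they have an explicit formula. The gaps between them are all caused by boosting. In particular, robustness with respect to $\cU$ itself can be boosted far below the threshold $\frac12$, and we determine exactly how far it can be raised.

\subsection{Main Contributions}

A distribution $D$ is \emph{realizable} for a class $\cC$ if $\acc(c;D)=1$ for some $c\in\cC$. Labels are binary unless we say otherwise. Our object of study is the following.

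\begin{defn}[Frontier]\label{def:frontier}
A randomized algorithm $\bA$ is a \emph{$(\beta,\eps)$-learner} for $(\cC,\cU)$ with sample size $m$ if, for every realizable $D$ and $S\sim D^m$,
\[
\E\,\acc(\bA(S);D)\ge\beta\qquad\text{and}\qquad\E\,\err(\bA(S);D)\le\eps .
\]
Let $m(\beta,\eps)\in\{1,2,\dots,\infty\}$ be the least such sample size. We call $(\cC,\cU)$ \emph{nondegenerate} if $m(0,\eps)<\infty$ for some $\eps<\frac12$. Its \emph{frontier} is then
\[
\Phi(\eps)=\sup\{\beta:m(\beta,\eps)<\infty\},\qquad 0<\eps\le1.
\]
\end{defn}

The adversary sees the predictor that is output, so the learner's coins hide nothing from it. A degenerate problem has no learner with $\eps<\frac12$, hence none with $\beta>\frac12$, and a random constant predictor is optimal for it.

For $n\ge1$, let $W_n(\lambda)$ be the sum of the first $n$ terms of $1,1,\lambda,\lambda,\lambda^2,\lambda^2,\dots$, and put
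\begin{equation}\label{eq:curves}
F_n(\eps)=\inf_{\lambda\ge0}\Big\{\lambda\eps+\frac1{W_n(\lambda)}\Big\},
\qquad F_\infty(\eps)=\min\{\eps,\tfrac12\}.
\end{equation}
These curves decrease to $F_\infty$. For $\eps\le\frac14$ they are as follows.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$n$&$1$&$2$&$3$&$4$&$2\ell-1$ or $2\ell$&$\infty$\\
\midrule
$F_n(\eps)$&$1$&$\frac12$&$2\sqrt\eps-2\eps$&$\sqrt{2\eps}-\eps$&$\Theta(\eps^{1-1/\ell})$&$\eps$\\
\bottomrule
\end{tabular}
\end{center}

Our algorithm, \LB, closes the gap between any two consecutive curves.

\begin{customthm}{\ref{thm:boost}}[Informal]
Given any $(\beta_0,\eps_0)$-learner $\bA$ with $\beta_0>F_{n+1}(\eps_0)$, \LB\ comes within $\eta$ of any desired point of $F_n$. For fixed $n,\beta_0,\eps_0$, it makes $O(\log\frac1\eta)$ calls to $\bA$, and its sample size is linear in that of $\bA$.
\end{customthm}

No curve can be crossed by boosting, even for one simple adversary.

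\begin{customthm}{\ref{thm:occur}}[Informal]
For $\cX=\mathbb R^2$ and $\cU(x)=x+[0,1]^2$, each of $F_1,F_2,\dots,F_\infty$ is the frontier of some class.
\end{customthm}

Together these results answer our question.

\begin{cor}[Classification]\label{cor:class}
The frontiers of nondegenerate binary problems are exactly the curves $F_n$, $n\in\{1,2,\dots,\infty\}$.
\end{cor}

We call this $n$ the \emph{index} of $(\cC,\cU)$. Index $1$ is strongly robust learnability, and the example of Blum et al.\ has index $2$. To illustrate, if robust accuracy $\eps^{0.6}$ is attainable for arbitrarily small $\eps$, then $\Phi\ge F_4$. If $\eps^{0.49}$ is attainable for arbitrarily small $\eps$, then $\Phi\ge\frac12$.

\paragraph{Landscape of Sample Complexity.}
Classes of finite VC dimension have index $1$ \citep{MHS19}, but the curves matter for them too. Up to class-independent factors, sample complexity is constant on each strip between consecutive curves. Across a curve it can jump arbitrarily.

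\begin{cor}\label{cor:sample}
Let $n$ be finite and $\eps,\eps'>0$.
\begin{enumerate}
\item If $\beta>F_{n+1}(\eps)$ and $\beta'<F_n(\eps')$, then $m(\beta',\eps')\le K\,m(\beta,\eps)$ for every binary problem, where $K$ depends only on $n,\beta,\eps,\beta',\eps'$.
\item If $\beta<F_n(\eps)$ and $\beta'>F_n(\eps')$, then $m(\beta',\eps')/m(\beta,\eps)$ is unbounded over finite classes.
\end{enumerate}
\end{cor}

\paragraph{Further Results.}
For symmetric $\cU$ the index is $1$, $2$ or $\infty$ (Theorem~\ref{thm:sym}). In the high-probability model of Blum et al., a barely robust learner with respect to $\cU$ with $\eps\le\frac14$ can be boosted to robustness near $\frac12$ and vanishing error whenever $\beta>2\sqrt\eps-\eps$, and this threshold is sharp (Theorems~\ref{thm:barely} and~\ref{thm:sharp}). Thus $20\%$ robustness at $1\%$ error is enough, and $18\%$ is not. With three labels there are uncountably many frontiers (Theorem~\ref{thm:three}). The restriction to exponents $1-1/\ell$ nevertheless holds for every label space, finite or infinite (Theorem~\ref{thm:multi}).

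\subsection{Related Work}

Robust accuracy above $\frac12$ can be boosted to $1$ \citep{MHS19,AAK}. This is the case $n=1$ of Theorem~\ref{thm:boost}, and \citet[Theorem 8]{BMSZ} show that it is tight. Strongly robust learnability was characterized by \citet{MHS22}; see \citet{HS26} for optimal rates in terms of the VC dimension. \citet{AHM} study natural error on robustly realizable distributions. These works concern the two ends of our hierarchy. To our knowledge, the curves $F_3,F_4,\dots$ and the gaps between them are new.

Conflicts between accuracy and robustness have been studied for a given distribution \citep{Tsipras,TRADES,MMS}, for particular estimators \citep{Rag}, and in the minimax sense over nonparametric families \citep{ZPY}. In our setting a perfect predictor always exists, so the conflict comes only from not knowing it. We also classify the trade-offs of all problems at once.

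The closest work in method is the multi-objective boosting of \citet{Dice,Geometry}, from which we take the use of a linear combination of objectives. For false positive and false negative rates $z_1,z_2$, they prove that every binary guarantee is either trivial or fully boostable. Their boundary $\sqrt{z_1}+\sqrt{z_2}=1$ becomes our threshold $\beta=2\sqrt\eps-\eps$ at $(z_1,z_2)=(\eps,1-\beta)$. Intermediate levels arise in their theory, and in that of \citet{BDMM}, only with more than two labels. With an adversary we find infinitely many levels for two labels.

Lemma~\ref{lem:votes} is a standard combination of multiplicative weights \citep{FS99} and sample compression \citep{LW86,MHS19}. The two-predictor case of our ladders resembles the pairs of one-sided predictors used in reliable learning \citep{KKM}. Theorem~\ref{thm:sym} adapts the expansion argument of \citet[Lemma 7]{BMSZ}, and our lower bounds extend their example from pairs of points to chains.

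\section{Preliminaries}

Let $\cY$ be the label space. We assume that $x\in\cU(x)$ for every $x$, and we make the customary measurability assumptions. For an example $\xi=(x,y)$, write
\[
a_h(\xi)=\mathbf 1[h\equiv y\text{ on }\cU(x)],\qquad e_h(\xi)=\mathbf 1[h(x)\ne y].
\]
Then $a_h+e_h\le1$, and $\acc$ and $\err$ are the means of $a_h$ and $e_h$. When $a_h(\xi)=1$ we say that $h$ is \emph{robustly correct} on $\xi$. A \emph{mixture} is a distribution over finitely many predictors. Its $\acc$ and $\err$ are the corresponding averages.

Given predictors $h_1,\dots,h_T$, let $\bar a$ and $\bar e$ be the averages of the $a_{h_t}$ and of the $e_{h_t}$. Let $f_s(z)$ be the fraction of $t$ with $h_t(z)=s$. The predictor $\MAJ$ returns the label $s$ with $f_s(z)>\frac12$ if there is one, and $h_1(z)$ otherwise.

Each $F_n$ is concave, hence continuous on $(0,\infty)$. As $n\to\infty$, $1/W_n(\lambda)$ decreases to $\max\{0,(1-\lambda)/2\}$, so $F_n$ decreases to $F_\infty$. For $n\ge3$ let $\ell=\lceil n/2\rceil$, and let $\kappa=1$ for odd $n$ and $\kappa=2$ for even $n$. The leading term of $W_n$ is $\kappa\lambda^{\ell-1}$, and the minimizers in \eqref{eq:curves} tend to infinity as $\eps\to0$. Minimizing $\lambda\eps+1/(\kappa\lambda^{\ell-1})$ therefore gives
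\begin{equation}\label{eq:asym}
F_n(\eps)\sim\ell\,\kappa^{-1/\ell}\Big(\frac{\eps}{\ell-1}\Big)^{1-1/\ell}\qquad(\eps\to0).
\end{equation}
In particular, the curves are pairwise distinct.

\section{Boosting from One Curve to the Next}\label{sec:boost}

This section proves that nothing lies strictly between consecutive curves. If $\beta_0>F_{n+1}(\eps_0)$, then by \eqref{eq:curves} we can choose $\lambda\ge0$ and $v$ with
\begin{equation}\label{eq:params}
\frac1{W_{n+1}(\lambda)}<v<\beta_0-\lambda\eps_0,
\qquad\text{and we put}\qquad
\gamma=\frac{\beta_0-\lambda\eps_0-v}{1+\lambda}.
\end{equation}
Define thresholds $\theta_0=0$ and $\theta_{j+1}=v+\lambda\theta_j$. Since $\theta_j=v(1+\dots+\lambda^{j-1})$ for $j\ge1$, they are nondecreasing and satisfy
\begin{equation}\label{eq:theta}
vW_i(\lambda)=\theta_{\lfloor i/2\rfloor}+\theta_{\lceil i/2\rceil}\qquad(i\ge1).
\end{equation}

\begin{algorithm2e}[ht]
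\caption{\LB}\label{alg:ladder}
\DontPrintSemicolon
\KwIn{Learner $\bA$ with sample size $m_\bA$; $\lambda,v,\gamma$ from \eqref{eq:params}; target $\eps$; tolerances $\eta,\delta$.}
Put $r_h=(a_h-\lambda e_h-v)/(1+\lambda)$. Take $T,m$ from Lemma~\ref{lem:votes} with confidence parameter $\delta/2$, and draw $\xi_1,\dots,\xi_m\sim D$.\;
For $t=1,\dots,T$, let $D_t$ give $\xi_i$ weight proportional to $\exp(-\gamma\sum_{t'<t}r_{h_{t'}}(\xi_i))$, and run $\bA$ on $m_\bA$ independent draws from $D_t$ to obtain $h_t$.\;
Let $k\ge1$ be least with $vW_{k+1}(\lambda)>1$. For $1\le j\le\lfloor k/2\rfloor$ and $s=\pm1$, let $g_{j,s}(z)=s$ if $f_s(z)\ge\theta_j$, and $g_{j,s}(z)=-s$ otherwise. If $k$ is odd, add $\MAJ$ to this list.\;
Estimate $\acc$ and $\err$ of the listed predictors to within $\eta$ on fresh examples. Among their mixtures with estimated $\err$ at most $\eps+2\eta$, maximize the estimated $\acc$.\;
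\KwOut{An optimal vertex of this linear program (any predictor if it is infeasible).}
\end{algorithm2e}

\begin{thm}\label{thm:boost}
Let $\cY=\{\pm1\}$ and $n\ge1$, and let $\bA$ be a $(\beta_0,\eps_0)$-learner with $\beta_0>F_{n+1}(\eps_0)$. For $\eps\ge0$ and $\eta,\delta\in(0,\frac12)$, \LB\ makes $T=\lceil4\gamma^{-2}\ln\frac8{\eta\delta}\rceil$ calls to $\bA$ and uses
\[
O\Big(\frac{m_\bA T}{\eta}\log\frac T\eta+\frac{\log(n/\delta)}{\eta^2}\Big)
\]
examples. For every realizable $D$, with probability at least $1-\delta$ it returns a mixture of at most two predictors with $\err\le\eps+3\eta$ and $\acc\ge F_n(\eps)-3\eta$.
\end{thm}

\paragraph{High-level Strategy.}
Reweighting makes the learner's average guarantee hold pointwise: $\bar a\ge v+\lambda\bar e$ on almost all examples. So the more voters are \emph{wrong} on an example, the more of the others are \emph{robustly correct} on it. The predictor that says $+1$ as soon as a $\theta_1$ fraction of the voters does is robustly correct on the positives. A negative example that it misclassifies has $\bar e\ge\theta_1$, hence $\bar a\ge\theta_2$. That example is robustly classified by the predictor that says $-1$ as soon as a $\theta_2$ fraction does. The mistakes of this second predictor are repaired by a third, and so on, until the thresholds pass $\frac12$. The resulting structure no longer refers to $\lambda$ or $v$. Only its length matters, which is why the frontier depends on a single integer.

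\begin{defn}[Ladder]
Let $\ell=\lceil n/2\rceil$. An \emph{$n$-ladder} on a set $G$ of examples consists of lists $L_1,\dots,L_\ell$ of two predictors each, except that $L_\ell$ has one predictor when $n$ is odd. With $L_0$ the two constant predictors and $L_{\ell+1}$ empty, we require
\begin{equation}\label{eq:ladder}
\sum_{g\in L_j}e_g(\xi)\le\sum_{g\in L_{j+1}}a_g(\xi)\qquad(\xi\in G,\ 0\le j\le\ell).
\end{equation}
\end{defn}

The first lemma handles the reweighting. Its proof is in Appendix~\ref{app:votes}.

\begin{lem}\label{lem:votes}
Let $\cY$ be arbitrary and let $r_h(\xi)\in[-1,1]$ be any score. Suppose that the output $h$ of $\bA$ satisfies $\E_h\E_{\xi\sim D}\,r_h(\xi)\ge\gamma>0$ for every realizable $D$. Run Step~2 with $T=\lceil4\gamma^{-2}\ln\frac4{\eta\delta}\rceil$ on a sample of suitable size $m=O(\frac{m_\bA T}{\eta}\log\frac T\eta)$. Then, for every realizable $D$, with probability at least $1-\delta$,
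\[
\Pr_{\xi\sim D}\Big[\sum_{t=1}^Tr_{h_t}(\xi)\le0\Big]\le\eta .
\]
\end{lem}

The next two lemmas turn the votes into a ladder on the set
\[
G=\{\xi:\bar a(\xi)>v+\lambda\bar e(\xi)\}.
\]

\begin{lem}\label{lem:climb}
Let $\cY$ be arbitrary, let $\lambda,v$ satisfy \eqref{eq:params}, and let $\xi=(x,y)\in G$.
\begin{enumerate}
\item[(i)] If $\bar e(\xi)\ge\theta_j$, then $f_y(z)\ge\bar a(\xi)\ge\theta_{j+1}$ for all $z\in\cU(x)$, and $\theta_j+\theta_{j+1}\le1$.
\item[(ii)] $\bar e(\xi)<\frac12$. In particular, $\MAJ(x)=y$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), we have $\bar a(\xi)\ge v+\lambda\theta_j=\theta_{j+1}$. A robustly correct voter predicts $y$ throughout $\cU(x)$, and the last claim follows from $\bar a+\bar e\le1$. For (ii), \eqref{eq:params} and \eqref{eq:theta} show that some threshold exceeds $\frac12$. Choose $j$ with $\theta_j\le\frac12<\theta_{j+1}$. If $\bar e(\xi)\ge\frac12$, then (i) gives $\bar a(\xi)>\frac12$, contradicting $\bar a+\bar e\le1$.
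\end{proof}

\begin{lem}\label{lem:build}
The predictors of Step~3 form a $k$-ladder on $G$, and $k\le n$.
\end{lem}

\begin{proof}
We have $k\le n$ by \eqref{eq:params}. Also $vW_k(\lambda)\le1$, by minimality if $k>1$ and because $v<1$ if $k=1$. With $J=\lfloor k/2\rfloor$, \eqref{eq:theta} then gives $\theta_J\le\frac12$. Put $L_j=(g_{j,+1},g_{j,-1})$ for $0\le j\le J$; for $j=0$ the formula of Step~3 gives the constants. If $k$ is odd, put $L_{J+1}=(\MAJ)$.

Fix $\xi=(x,y)\in G$ and $0\le j\le J$. By Lemma~\ref{lem:climb}(ii), $f_y(x)>\frac12\ge\theta_j$, so $g_{j,y}$ is correct on $\xi$. If $g_{j,-y}$ is also correct, \eqref{eq:ladder} is trivial. Otherwise $\bar e(\xi)\ge\theta_j$, and Lemma~\ref{lem:climb}(i) gives $f_y\ge\theta_{j+1}$ on $\cU(x)$. There are three cases.
\begin{itemize}
\item If $j<J$, then $g_{j+1,y}$ is robustly correct on $\xi$.
\item If $j=J$ and $k$ is odd, then $2\theta_{J+1}=vW_{k+1}(\lambda)>1$, so $\MAJ$ is robustly correct on $\xi$.
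\item If $j=J$ and $k$ is even, then $\theta_J+\theta_{J+1}=vW_{k+1}(\lambda)>1$. By Lemma~\ref{lem:climb}(i), this case cannot occur.
\end{itemize}
For odd $k$, the remaining inequality ($j=J+1$) says that $\MAJ(x)=y$, which is Lemma~\ref{lem:climb}(ii).
\end{proof}

The ladder was built from one slope $\lambda$. We now evaluate it at every slope.

\begin{lem}\label{lem:use}
Suppose that a distribution is concentrated on a set carrying an $n$-ladder. For every $\eps\ge0$, some mixture of the predictors in $L_1,\dots,L_\ell$ has $\err\le\eps$ and $\acc\ge F_n(\eps)$.
\end{lem}

\begin{proof}
Let $A_j$ and $E_j$ be the sums of $\acc$ and of $\err$ over $L_j$. Then $E_0=1$, $A_{\ell+1}=0$ and $E_j\le A_{j+1}$. For every $\mu\ge0$,
\[
\sum_{j=1}^\ell\mu^{j-1}(A_j-\mu E_j)=A_1+\sum_{j=1}^\ell\mu^j(A_{j+1}-E_j)\ge1.
\]
Since $\sum_{j=1}^\ell\mu^{j-1}|L_j|=W_n(\mu)$, some predictor $g$ of the ladder has $\acc(g)-\mu\err(g)\ge1/W_n(\mu)$. The constraint $\err\le\eps$ is feasible because $E_\ell=0$. Linear programming duality over mixtures $p$ gives
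\[
\max_{p:\,\err(p)\le\eps}\acc(p)
=\inf_{\mu\ge0}\Big\{\mu\eps+\max_g\big(\acc(g)-\mu\err(g)\big)\Big\}\ge F_n(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
The score of Step~1 lies in $[-1,1]$ and has expectation at least $\gamma$. By Lemma~\ref{lem:votes}, $D(G)\ge1-\eta$ with probability at least $1-\delta/2$. Apply Lemmas~\ref{lem:build} and~\ref{lem:use} to $D$ conditioned on $G$. They give a mixture which, under $D$, has
\[
\err\le\eps+\eta,\qquad\acc\ge(1-\eta)F_k(\eps)\ge F_n(\eps)-\eta.
\]
By Hoeffding's inequality, $O(\eta^{-2}\log(n/\delta))$ fresh examples make all $2k$ estimates in Step~4 accurate with probability at least $1-\delta/2$. The mixture above is then feasible, and the output is worse than these bounds by at most $2\eta$ in each coordinate. The program has two constraints besides nonnegativity, so a vertex uses at most two predictors.
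\end{proof}

Drawing a predictor from the output yields an $(F_n(\eps)-3\eta-\delta,\ \eps+3\eta+\delta)$-learner. As $F_n$ is continuous, this proves Corollary~\ref{cor:sample}(1), and it shows that
\begin{equation}\label{eq:gap}
\Phi(\eps_0)>F_{n+1}(\eps_0)\text{ for some }\eps_0\quad\Longrightarrow\quad\Phi\ge F_n .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Suppose that the premise of \eqref{eq:gap} holds for some $n\ge1$, and take the least one. Then $\Phi\ge F_n$. Also $\Phi\le F_n$, by minimality or, if $n=1$, because $F_1=1$.

Otherwise $\Phi\le\inf_nF_n=F_\infty$. By nondegeneracy, Lemma~\ref{lem:votes} applies with $r_h=1-2e_h$, so $\MAJ$ can be given arbitrarily small expected error. For any $\eps'<\min\{\eps,\frac12\}$, replace it with probability $2\eps'$ by a uniformly random constant. This gives an $(\eps',\eps)$-learner, so $\Phi=F_\infty$.

Theorem~\ref{thm:occur} below shows that every curve occurs.
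\end{proof}

\subsection{Symmetric Perturbation Sets}

Call $\cU$ \emph{symmetric} if $z\in\cU(x)$ implies $x\in\cU(z)$. In this case the hierarchy collapses.

\begin{thm}\label{thm:sym}
If $\cU$ is symmetric, every nondegenerate binary class has index $1$, $2$ or $\infty$.
\end{thm}

\begin{proof}
If the index is finite, there is a learner with $\beta_0>\eps_0$, by \eqref{eq:asym} and the values of $F_1,F_2$. Lemma~\ref{lem:votes} with $r_h=a_h-e_h$ gives voters for which $G'=\{\bar a>\bar e\}$ has mass at least $1-\eta$, with probability at least $1-\delta$. Let $g_s$ predict $s$ on $\bigcup\{\cU(x):(x,s)\in G'\}$ and $-s$ elsewhere. It is robustly correct on all examples of $G'$ with label $s$.

Suppose that $g_s$ errs on $\xi'=(x',-s)\in G'$. Then $x'\in\cU(x)$ for some $\xi=(x,s)\in G'$, and by symmetry $x\in\cU(x')$. A voter that is robustly correct on either example is wrong on the other, so
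\[
\bar a(\xi)\le\bar e(\xi')<\bar a(\xi')\le\bar e(\xi)<\bar a(\xi),
\]
a contradiction. Thus $(g_{+1},g_{-1})$ is a $2$-ladder on $G'$. Returning one of the two at random and letting $\eta,\delta\to0$ gives $\Phi\ge\frac12$, so the index is at most $2$.
\end{proof}

\subsection{Barely Robust Learners with Respect to $\cU$}

Let $\rob(h;D)$ be the probability that $h$ is constant on $\cU(x)$, so that $\acc\le\rob\le\acc+\err$. Following \citet{BMSZ}, call $\cC$ \emph{$(\beta,\eps,\delta)$-barely-robustly-learnable} with respect to $\cU$ if some algorithm with finite sample size achieves $\rob\ge\beta$ and $\err\le\eps$ with probability at least $1-\delta$, for every realizable $D$. If $\delta<1$, we can run this algorithm repeatedly and select on fresh data an output that nearly meets both bounds. Hence
\begin{equation}\label{eq:convert}
m(\beta-\eps-\eta,\ \eps+\eta)<\infty\qquad\text{for every }\eta>0.
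\end{equation}

\begin{thm}\label{thm:barely}
Suppose that a binary class is $(\beta,\eps,\delta)$-barely-robustly-learnable with respect to $\cU$, where $\eps\le\frac14$, $\delta<1$ and $\beta>2\sqrt\eps-\eps$. Then it is $(\frac12-\eta,\eta,\delta')$-barely-robustly-learnable with respect to $\cU$ for all $\eta,\delta'>0$.
\end{thm}

\begin{proof}
Since $\beta-\eps>F_3(\eps)$, \eqref{eq:convert} provides a learner strictly above $F_3$. With probability at least $1-\delta'/2$, Steps~1--3 turn it into a $1$-ladder or a $2$-ladder on a set of mass at least $1-\eta$. Every predictor in such a ladder has $\err\le\eta$, and one has $\acc\ge(1-\eta)/2$. Estimate $\acc$ to within $\eta/4$, with failure probability at most $\delta'/2$, and return the best predictor.
\end{proof}

\section{The Necessity of Every Curve}\label{sec:lower}

We now show that no curve can be removed from the list.

\begin{thm}\label{thm:occur}
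Let $\cX=\mathbb R^2$ and $\cU(x)=x+[0,1]^2$.
\begin{enumerate}
\item For finite $n$ and $N$, there is a class of $n^N$ concepts with $m(\beta,\eps)\ge N(\beta-F_n(\eps))$ for all $\beta,\eps$. If $\eps>0$ and $\beta<F_n(\eps)$, then $m(\beta,\eps)$ is bounded independently of $N$.
\item Every $F_n$, $1\le n\le\infty$, is the frontier of some class.
\end{enumerate}
If instead $\cU(x)$ is the closed unit ball around $x$ in any norm on $\mathbb R^d$, then $F_1$, $F_2$ and $F_\infty$ all occur.
\end{thm}

Part~1 implies Corollary~\ref{cor:sample}(2). The construction uses many distant copies of a small labeled configuration, which we call a \emph{gadget}. The learner knows all the labels, but it does not know which point of each copy will be tested. On an unseen copy it must therefore trade the points off against each other.

\begin{lem}\label{lem:hide}
Let $\cY$ be arbitrary, and let $P_1,\dots,P_N$ be finitely supported distributions on examples. Suppose that for every choice of one example from each support, some $c\in\cC$ is robustly correct on all $N$ of them. Suppose also that, for some $\lambda,w\ge0$,
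\[
\acc(h;P_i)-\lambda\err(h;P_i)\le w\qquad\text{for all }h\text{ and }i.
\]
Then every $(\beta,\eps)$-learner with sample size $m$ satisfies $\beta-\lambda\eps\le w+m/N$.
\end{lem}

\begin{proof}
Draw $\xi_i\sim P_i$ independently, and let $D$ be uniform on $\xi_1,\dots,\xi_N$. This distribution is realizable. Generate the sample and a test example by drawing uniform indices. The test index $i$ occurs in the sample with probability at most $m/N$, and in that case we use $a_h-\lambda e_h\le1$. Conditional on any other outcome of the indices, $\xi_i\sim P_i$ is independent of the output $h$, so $a_h(\xi_i)-\lambda e_h(\xi_i)$ has mean at most $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occur}]
In both settings $\cU(x)=x+B$ for a compact convex set $B\ni0$ with nonempty interior.

\medskip\noindent\textbf{From Gadgets to Classes.}
Given a finite or countable list of gadgets, translate them so far apart that no set $\cU(x)$ meets the perturbation sets of points from two different copies. There is one concept for each way of selecting one point from every copy. On the perturbation set of a selected point, the concept equals that point's label. Elsewhere it is $+1$ at rational points and $-1$ at all others.

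This concept is robustly correct exactly on the selected labeled points. Indeed, if $x$ is not selected, then $\cU(x)$ meets at most one selected set $\cU(u)$. It is not contained in that set, since the two are distinct translates of a compact set. So $\cU(x)$ contains a nonempty open set outside all selected sets, and the concept takes both values there. Consequently, realizable distributions live on the labeled gadget points, and the selection hypothesis of Lemma~\ref{lem:hide} holds for any $N$ copies. The class is nondegenerate because the labels of these points are fixed.

\medskip\noindent\textbf{The Gadget $\Gamma_n$.}
Take two chains that approach the origin:
\begin{align*}
u_j&=(-j,0)\ \text{ with label }(-1)^j,&&1\le j\le\lceil n/2\rceil,\\
u'_j&=(0,-j)\ \text{ with label }(-1)^{j+1},&&1\le j\le\lfloor n/2\rfloor.
\end{align*}
The only gadget points in $\cU(u_j)$ are $u_j$ and, if $j\ge2$, $u_{j-1}$. The same holds for the second chain. The sets $\cU(u_1)$ and $\cU(u'_1)$ share the origin.

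\medskip\noindent\textbf{No Learner Beats $F_n$.}
Fix $\lambda\ge0$, and give each of $u_j$ and $u'_j$ probability $\lambda^{j-1}/W_n(\lambda)$. Every $h$ satisfies $a_h(u_{j+1})\le e_h(u_j)$, so
\[
\sum_j\lambda^{j-1}\big(a_h(u_j)-\lambda e_h(u_j)\big)\le a_h(u_1),
\]
and likewise for the second chain. Moreover $a_h(u_1)+a_h(u'_1)\le1$, where the second term is absent if $n=1$. For the class built from $N$ copies of $\Gamma_n$, Lemma~\ref{lem:hide} thus applies with $w=1/W_n(\lambda)$. Optimizing over $\lambda$ gives $m(\beta,\eps)\ge N(\beta-F_n(\eps))$. With infinitely many copies we may take any $N$, so $\Phi\le F_n$.

\medskip\noindent\textbf{Attaining $F_n$.}
Assign depth $\lceil n/2\rceil+1-j$ to $u_j$ and depth $\lfloor n/2\rfloor+1-j$ to $u'_j$. Let $g_{i,s}$ equal $s$ on the perturbation sets of all points, in all copies, that have label $s$ and depth at least $i$. Let it give every remaining gadget point its own label.

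On a gadget point with label $y$, the predictor $g_{1,y}$ is robustly correct and every $g_{i,y}$ is correct. If $g_{i,-y}$ errs on the point, then its depth is at least $i+1$, so $g_{i+1,y}$ is robustly correct on it. No depth exceeds $\ell=\lceil n/2\rceil$. For odd $n$ only $u_1$ has depth $\ell$, and we discard $g_{\ell,+1}$. The lists $L_i=(g_{i,+1},g_{i,-1})$ then form an $n$-ladder on all gadget points.

This ladder does not depend on the data. By Lemma~\ref{lem:use} and continuity, Step~4 alone gives a $(\beta,\eps)$-learner whenever $\eps>0$ and $\beta<F_n(\eps)$. Its sample size does not depend on the number of copies. This proves part~1, and part~2 for finite $n$. For $n=\infty$, use infinitely many copies of every $\Gamma_n$. Then $\Phi\le F_\infty$, and mixing the known labeling with a random constant gives equality.

\medskip\noindent\textbf{Norm Balls.}
Use infinitely many copies of one gadget. A single point gives $F_1$. Two oppositely labeled points at distance $2$ have the same intersection pattern as $\Gamma_2$, and give $F_2$. At distance $1$, robust correctness on either point forces an error on the other. Lemma~\ref{lem:hide} with uniform $P_i$, $\lambda=1$ and $w=0$ then gives $\Phi(\eps)\le\eps$, so the index is $\infty$.
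\end{proof}

A two-point gadget also shows that Theorem~\ref{thm:barely} is tight in its own high-probability model.

\begin{thm}\label{thm:sharp}
There is a binary problem with the following property. For $0<\eps\le\frac14$ and $0<\delta<1$, it is $(\beta,\eps,\delta)$-barely-robustly-learnable with respect to $\cU$ if $\beta<2\sqrt\eps-\eps$, and it is not if $\beta>2\sqrt\eps-\eps$.
\end{thm}

\begin{proof}
Use $\cU(x)=x+[0,1]^2$ and infinitely many copies of $\{u_1,u_2\}$, whose labels are $-1$ and $+1$. Give the two points weights proportional to $1$ and $1+\lambda$. Since $a_h(u_2)\le e_h(u_1)$,
\[
(1+\lambda)a_h(u_2)+a_h(u_1)-\lambda e_h(u_1)\le e_h(u_1)+a_h(u_1)\le1 .
\]
Lemma~\ref{lem:hide} applies with $w=1/(2+\lambda)$, so $\Phi\le F_3$. Together with \eqref{eq:convert}, this proves the negative claim.

For the positive claim, fix $\eps'\in(0,\eps)$ with $\beta<2\sqrt{\eps'}-\eps'$. Let $q$ be the probability of label $-1$, let $\hat q$ be its frequency in a sample of size $m$, and put $\pi=\eps'/\max\{\hat q,\eps'\}$. Label the perturbation set of each observed point with its label. Treat the unseen copies independently, as follows. With probability $\pi$, label $\cU(u_1)\cup\cU(u_2)$ by $+1$. Otherwise label $\cU(u_1)$ by $-1$ and $\cU(u_2)\setminus\cU(u_1)$ by $+1$. Given the sample,
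\[
\E\err\le\pi q,\qquad\E\rob\ge q+(1-q)\pi .
\]
As $m\to\infty$, $\pi$ tends to $\pi^*=\eps'/\max\{q,\eps'\}$ in probability, uniformly in $D$. We have $\pi^*q\le\eps'$. Also, $q+(1-q)\pi^*$ equals either $1$ or $q+\eps'/q-\eps'$, and both are at least $2\sqrt{\eps'}-\eps'$.

Finally, the conditional variances of $\err$ and $\rob$ are at most the sum of $D(\xi)^2$ over unseen $\xi$. This sum has mean $\sum_\xi D(\xi)^2(1-D(\xi))^m\le1/m$. By Chebyshev's inequality, a sufficiently large $m$, independent of $D$, gives $\err\le\eps$ and $\rob\ge\beta$ with probability at least $1-\delta$.
\end{proof}

\section{Arbitrary Label Spaces}\label{sec:multi}

The exact list of curves is special to two labels, but its exponents are not.

\begin{thm}\label{thm:multi}
Let $\cY$ be arbitrary and let $(\cC,\cU)$ be nondegenerate. Either $\Phi(\eps)\le\eps$ for all $\eps$, or there are an integer $\ell\ge1$ and a constant $v>0$ such that
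\[
v\,\eps^{1-1/\ell}\le\Phi(\eps)\le2\,\eps^{1-1/\ell}\qquad(0<\eps\le1).
\]
\end{thm}

We can no longer afford a predictor for each label. Instead we let a random voter propose the label, and we accept the proposal if it has enough votes.

\begin{proof}
If the first alternative fails, there is a least $\ell\ge1$ such that some learner has $\beta_0>F_{2\ell+1}(\eps_0)$. Then $\Phi\le F_{2\ell-1}$. Taking $\lambda=\eps^{-1/\ell}$ in \eqref{eq:curves} and using $W_{2\ell-1}(\lambda)\ge\lambda^{\ell-1}$ gives the upper bound.

Choose $\lambda,v$ as in \eqref{eq:params} with $n=2\ell$, so that $\theta_\ell+\theta_{\ell+1}>1$. Run Steps~1--2, and condition $D$ on $G$. Put $q_j=\Pr[\bar e\ge\theta_j]$. Then $q_0=1$, and $q_\ell=0$ by Lemma~\ref{lem:climb}(i). For $1\le j\le\ell$ and $1\le t\le T$, define
\[
g_{j,t}(z)=\begin{cases}h_t(z)&\text{if }f_{h_t(z)}(z)\ge\theta_j,\\ \MAJ(z)&\text{otherwise.}\end{cases}
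\]
Since $\MAJ$ is correct on $G$, the predictor $g_{j,t}$ can err only where $\bar e\ge\theta_j$. If $\xi=(x,y)\in G$ has $\bar e(\xi)\ge\theta_{j-1}$, then Lemma~\ref{lem:climb}(i) gives $f_y\ge\bar a(\xi)\ge\theta_j\ge v$ on $\cU(x)$. In that case $g_{j,t}$ is robustly correct on $\xi$ whenever $h_t$ is. Hence the uniform mixture $p_j$ of $g_{j,1},\dots,g_{j,T}$ satisfies
\[
\err(p_j)\le q_j,\qquad\acc(p_j)\ge v\,q_{j-1}.
\]
Put $\rho=\eps^{1/\ell}$, and take the least $j\ge1$ with $q_j\le\rho q_{j-1}$. Then $j\le\ell$ and $q_{j-1}\ge\rho^{j-1}\ge\rho^{\ell-1}$. Use $p_j$ with probability $\rho^{\ell-1}/q_{j-1}$, and $\MAJ$ otherwise. This mixture has $\err\le\rho^\ell=\eps$ and $\acc\ge v\eps^{1-1/\ell}$.

Now run Step~4 on these $\ell T+1$ predictors. As in Theorem~\ref{thm:boost}, the resulting learner loses at most $3\eta+\delta$ in each coordinate under the original distribution. Since $v$ does not depend on $\eta$ or $\delta$, the lower bound follows by continuity.
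\end{proof}

\begin{thm}\label{thm:three}
For every $\tau\in[\frac13,\frac12]$, some problem with three labels and symmetric $\cU$ has $\Phi\equiv\tau$.
\end{thm}

The gadgets are the circular cliques of \citet{Vince}, used as conflict graphs in the manner of \citet{Dai}.

\begin{proof}
For positive integers $q,b$ with $q/b\in[\tau,\frac12]$, join two elements of $\mathbb Z_b$ if their cyclic distance is at least $q$. Give vertex $i\in\{0,\dots,b-1\}$ the label $\lfloor i/q\rfloor\in\{0,1,2\}$. Any $q$ consecutive vertices are independent, so adjacent vertices have different labels. No independent set is larger: after a rotation it contains $0$, lies within distance $q-1$ of $0$, and contains at most one point of each pair $\{i-q,i\}$ with $0<i<q$.

Let $\cX$ consist of the vertices and edges of infinitely many copies of each such graph. Let $\cU(x)$ consist of $x$ and the edges or vertices incident to it. Let $\cC$ contain all predictors that give the vertices their labels. No concept is robustly correct on an edge, and every selection of one vertex per copy is realizable.

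The vertices on which a predictor is robustly correct form an independent set. Lemma~\ref{lem:hide} with $\lambda=0$ and uniform $P_i$ gives $\Phi\le q/b$ for each admissible pair, so $\Phi\le\tau$. Conversely, label all vertices correctly, choose a uniformly random arc of $q$ vertices in each copy, and extend their labels to their incident edges. This predictor has no natural error, and it is robustly correct on each vertex with probability at least $\tau$.
\end{proof}

\section{Discussion}

For binary labels, one integer determines the entire trade-off between accuracy and robustness. We close with the scope of this statement and some questions it leaves open.

\paragraph{Computation.}
\LB\ uses $\cU$ only to test whether a predictor is robustly correct on a training or validation example. At test time it thresholds a vote. The proof suggests examining unbalanced thresholds of a boosted ensemble even when its majority vote is not robust. The collapse in Theorem~\ref{thm:sym} does require a search over perturbation sets at test time. Do the intermediate curves reappear for norm balls when predictors must be efficient?

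\paragraph{Expectation versus high probability.}
Theorem~\ref{thm:boost} holds with high probability except for one final coin, which chooses between two predictors. Theorem~\ref{thm:barely} needs no such coin. Appendix~\ref{app:coin} shows that it cannot be removed for $F_3$. We do not classify the frontiers of learners that must meet both bounds with a single predictor with high probability.

\paragraph{Several adversaries.}
Natural accuracy is robust accuracy against the trivial adversary, which is contained in $\cU$. This nesting enters our proofs through $a_h+e_h\le1$. We do not know the possible frontiers for two incomparable adversaries, or whether there are only countably many.

\paragraph{Multiclass.}
Theorem~\ref{thm:multi} determines the possible orders of growth above the line $\beta=\eps$. An exact description of all frontiers remains open already for three labels.

\begin{thebibliography}{99}
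\small
\bibitem[Abernethy et~al.(2021)]{AAK}
J.~Abernethy, P.~Awasthi, and S.~Kale. A multiclass boosting framework for achieving fast and provable adversarial robustness. arXiv:2103.01276, 2021.

\bibitem[Attias et~al.(2022)]{AHM}
I.~Attias, S.~Hanneke, and Y.~Mansour. A characterization of semi-supervised adversarially robust PAC learnability. \emph{NeurIPS}, 2022.

\bibitem[Blum et~al.(2022)]{BMSZ}
A.~Blum, O.~Montasser, G.~Shakhnarovich, and H.~Zhang. Boosting barely robust learners: A new perspective on adversarial robustness. \emph{NeurIPS}, 2022. Numbering follows arXiv:2202.05920.

\bibitem[Bressan et~al.(2025)]{Dice}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Of dice and games: A theory of generalized boosting. \emph{COLT}, 2025.

\bibitem[Bressan et~al.(2026)]{Geometry}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

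\bibitem[Brukhim et~al.(2023)]{BDMM}
N.~Brukhim, A.~Daniely, Y.~Mansour, and S.~Moran. Multiclass boosting: Simple and intuitive weak learning criteria. \emph{NeurIPS}, 2023.

\bibitem[Dai et~al.(2023)]{Dai}
S.~Dai, W.~Ding, A.~N. Bhagoji, D.~Cullina, et~al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. \emph{NeurIPS}, 2023.

\bibitem[Freund and Schapire(1999)]{FS99}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Kalai et~al.(2012)]{KKM}
A.~T. Kalai, V.~Kanade, and Y.~Mansour. Reliable agnostic learning. \emph{Journal of Computer and System Sciences}, 78, 2012.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
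N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.

\bibitem[Montasser et~al.(2022)]{MHS22}
O.~Montasser, S.~Hanneke, and N.~Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. \emph{NeurIPS}, 2022.

\bibitem[Morris et~al.(2026)]{MMS}
R.~Morris, R.~Murray, and K.~Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

\bibitem[Raghunathan et~al.(2020)]{Rag}
A.~Raghunathan, S.~M. Xie, F.~Yang, J.~Duchi, and P.~Liang. Understanding and mitigating the tradeoff between robustness and accuracy. \emph{ICML}, 2020.

\bibitem[Tsipras et~al.(2019)]{Tsipras}
D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.

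\bibitem[Vince(1988)]{Vince}
A.~Vince. Star chromatic number. \emph{Journal of Graph Theory}, 12, 1988.

\bibitem[Zhang et~al.(2019)]{TRADES}
H.~Zhang, Y.~Yu, J.~Jiao, E.~P. Xing, L.~El~Ghaoui, and M.~I. Jordan. Theoretically principled trade-off between robustness and accuracy. \emph{ICML}, 2019.

\bibitem[Zhang et~al.(2026)]{ZPY}
Y.~Zhang, J.~Peng, and Y.~Yang. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:votes}}\label{app:votes}

Let $H=\{\xi:\sum_tr_{h_t}(\xi)\le0\}$.

\paragraph{The Training Sample.}
Almost surely, one concept is robustly correct on all of $\xi_1,\dots,\xi_m$. Hence every $D_t$ is realizable. Put
\[
Z_t=\frac1m\sum_{i=1}^m\exp\Big(-\gamma\sum_{t'\le t}r_{h_{t'}}(\xi_i)\Big).
\]
We have $\gamma\le1$, and $\exp(s)\le1+s+\frac34s^2$ for $|s|\le1$. Conditional on the sample and the earlier rounds,
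\[
\E[Z_t/Z_{t-1}]=\E_{h_t}\E_{\xi\sim D_t}\exp(-\gamma r_{h_t}(\xi))\le1-\gamma^2/4.
\]
Thus $\E Z_T\le\exp(-\gamma^2T/4)\le\eta\delta/4$. The fraction of the sample in $H$ is at most $Z_T$. By Markov's inequality, it is at most $\eta/2$ with probability at least $1-\delta/2$.

\paragraph{Generalization.}
Implement round $t$ by sorting the $m_\bA$ sampled indices and applying an independent uniform permutation before calling $\bA$. This does not change the law of the input to $\bA$. Condition on these permutations and on the internal coins of $\bA$, all of which are independent of the sample. Then $H$ is determined by $T$ multisets of $m_\bA$ indices and by the examples at those indices. For $m\ge4m_\bA T$, the number of choices of multisets is
\[
\binom{m+m_\bA-1}{m_\bA}^T\le(6m/m_\bA)^{m_\bA T}.
\]
Fix one choice and condition on the examples that it uses. At least $3m/4$ other examples remain independent with law $D$. If $D(H)>\eta$, the Chernoff bound shows that at most $\eta m/2$ of them lie in $H$ with probability at most $\exp(-\eta m/24)$. The union bound over all choices is at most $\delta/2$ once
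\[
\eta m/24\ge m_\bA T\ln(6m/m_\bA)+\ln(2/\delta).
\]
Since $\ln(2/\delta)\le T$, this holds for some $m=O(\frac{m_\bA T}\eta\log\frac T\eta)$. Outside the two failure events, $D(H)\le\eta$.\qed

\section{The Final Coin Is Necessary}\label{app:coin}

\begin{prop}
There is a binary problem with $\Phi\ge F_3$ and the following property. If $0<\eps<\frac12$, $\beta>2\eps$ and $\delta<1$, then no algorithm with finite sample size returns, for every realizable $D$ and with probability at least $1-\delta$, a single predictor with $\err\le\eps$ and $\acc\ge\beta$.
\end{prop}

\begin{proof}
Let $\cX$ consist of a point $o$, the positive integers, and all tuples of at least two positive integers. Put $\cU(o)=\{o\}$ and $\cU(i)=\{i,o\}$. For a tuple $x$, let $\cU(x)$ consist of $x$ and its entries. Let $\cC$ contain all predictors that label $o$ by $-1$ and every tuple by $+1$.

Let $g$ be $+1$ exactly on the tuples. Every example on which some concept is robustly correct is labeled according to $g$. On these examples, $L_1=(+1,g)$ and $L_2=(g)$ form a $3$-ladder. Lemma~\ref{lem:use} and Step~4 give $\Phi\ge F_3$.

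Now fix an algorithm with sample size $m$, extended arbitrarily to all inputs. Choose $d\ge2$ with $2\eps+2^{-d}<\beta$, and let $N=M^3$. Draw $M$ independent uniform integers from $[N]$, each with label $-1$ and mass $2\eps/M$. Independently draw $M$ uniform tuples from $[N]^d$, each with label $+1$ and mass $(1-2\eps)/M$. The resulting distribution $D$ is realizable unless one of the integers occurs in one of the tuples, which has probability at most $d/M$.

Generate the training sample by drawing indices. Condition on these indices, on their examples, and on the output $h$. At least $M-m$ points of each kind remain independent and uniform. Let $t$ be the fraction of $[N]$ that $h$ labels $+1$. As $M\to\infty$, Chebyshev's inequality gives, with probability $1-o(1)$,
\[
\err(h;D)\ge2\eps t-o(1),\qquad\acc(h;D)\le2\eps+t^d+o(1).
\]
On this event, $\err\le\eps$ forces $t\le\frac12+o(1)$, and hence $\acc<\beta$ for large $M$. The success probability averaged over $D$ is therefore $o(1)$. The claimed guarantee would make it at least $(1-\delta)(1-d/M)$.
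\end{proof}

\end{document}
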